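# Evolution on the Entire Strategy Set of the Finitely Repeated Prisoners' Dilemma: A Sharp Threshold for Backward Induction in Long Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary models of the finitely repeated Prisoners' Dilemma with mutation usually contain a few selected strategies, and the outcome depends on the selection. We analyse the replicator-mutation dynamics of Lindgren and Verendel with uniform mutation over all $2^{2^N-1}$ strategies of the $N$-round game, for long games and small mutation rates. With reward $1$ and sucker's payoff $0$, there is a sharp threshold at the punishment payoff $P=1/2$. If $P>1/2$, every population sufficiently close to unconditional defection converges to a stable fixed point at which almost everybody uses this one strategy. If $P<1/2$, no population remains that close. These statements hold uniformly as the mutation rate tends to zero.

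For $P<1/2$, a fixed small mutation rate and a sufficiently long game, we then follow a population that starts as pure defectors. At an explicit time, selection establishes "Followers", who answer cooperation with cooperation. Under an explicit payoff condition, which holds whenever $P\le1/6$, "Convincers" then take over, and about half of all actions become cooperative. In the same regime, a doubly exponentially small admixture of one Follower triggers such an outbreak for every $P<1/2$. We prove that an outbreak occurs, and leave open whether it recurs.

## 1. Introduction

Backward induction tells a player of the finitely repeated Prisoners' Dilemma to defect in every round, whatever the opponent has done. Human subjects often cooperate for much of the game [1]. The prescription also has a conceptual weakness. An opponent who cooperates has contradicted the assumptions from which it was derived, and it is unclear what one should then believe or do [2, 3]. An evolutionary model turns this into a definite question. Deviations are made by mutants, and a response to them spreads if it scores well against the mutants that are present.

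Lindgren and Verendel [4] studied this question with replicator-mutation dynamics on two small strategy sets. For conditional cooperators, they proved that defection is stable when mutation is rare. They then added Convincers, who invite cooperation, and Followers, who accept the invitation, and found numerically that cooperation can return after periods of defection. They stressed that the choice of strategies is critical, and noted that the entire set has about $10^{308}$ members already for ten rounds. Their results therefore leave a basic question open. Are Followers and Convincers something that the modeller must supply, or does evolution produce them when no strategy is left out and none is favoured by mutation?

This paper answers the question for long games. We keep the equation and the uniform mutation of [4] and admit every pure strategy. For small mutation rates, the backward induction strategy is locally stable if $P>1/2$ and unstable if $P<1/2$ (Theorem 1). In the donation game, this threshold is a benefit-to-cost ratio of two.

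Below the threshold, we fix a small mutation rate and let the game be long. Followers then arise from pure defection. In an explicit payoff region, which includes the example simulated in [4], they are succeeded by Convincers (Theorem 2). Throughout $P<1/2$, a minute perturbation has the same effect (Theorem 3).

Without mutation, the replicator dynamics eliminates cooperative play from every fully mixed population, as shown by Nachbar [5] for two rounds and by Cressman [6] in general. Perturbations can determine behaviour off the equilibrium path [7, 8]. They select backward induction in some models [9] and produce cycles in simulations of others [10]. McNamara, Barta and Houston [11] showed that variation can sustain cooperation among threshold strategies in a game of known length. Tkadlec, Hilbe and Nowak [12] found that intermediate mutation rates favour cooperation among strategies with short memory. We know of no earlier determination of the stability threshold, or proof of an outbreak, under uniform mutation on the entire strategy set.

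Several ideas in the analysis have precedents. The concentration of a population on one type under parent-independent mutation is Kingman's condensation [13]. Boyd and Lorberbaum [14] observed that rare mutants decide between strategies that are otherwise equivalent. Invasion through an intermediate type is reviewed in [15]. The final takeover resembles Robson's secret handshake [16], although here the handshake is not built into the strategy set.

## 2. Evolutionary Dynamics

The stage game gives the row player

| | C | D |
|---|---|---|
| **C** | $1$ | $0$ |
| **D** | $T$ | $P$ |

with $1<T<2$ and $0<P<1$. We subtract $P$ from all entries, which does not change the dynamics, and write $\mathrm C=1$ and $\mathrm D=0$. Action $a$ against $a'$ then scores $\beta a'-a\,c_{a'}$, where

$$\beta=T-P,\qquad c_0=P,\qquad c_1=T-1 .$$

We also put

$$c=\frac{c_0+c_1}{2},\qquad \gamma=\frac\beta2-c=\frac12-P .$$

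Let $u(\sigma,\sigma')$ be the total score of strategy $\sigma$ against $\sigma'$ over $N$ rounds. In a population with shares $x_\sigma$, put $u_\sigma=\sum_{\sigma'}u(\sigma,\sigma')x_{\sigma'}$ and $\bar u=\sum_\sigma x_\sigma u_\sigma$. With $n$ strategies and mutation rate $\epsilon>0$, the dynamics of [4] is

$$\dot x_\sigma=x_\sigma(u_\sigma-\bar u-\epsilon)+\epsilon/n. \tag{1}$$

### 2.1 The Entire Strategy Set

A strategy assigns an action $\sigma(h)$ to each history $h$ of the opponent's actions of length $|h|<N$. We use all $n=2^{2^N-1}$ of them. The backward induction strategy $S_0$ always defects, and its share is $x_0$.

Let $X(\sigma)$ be the number of rounds in which $\sigma$ cooperates against $S_0$. We use it to adapt the terminology of [4].

- The set $\mathcal D=\{X=0\}$ contains the strategies that never cooperate first. Any two of them score $0$ against each other. Its members other than $S_0$ are **Followers**.
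- The set $\mathcal I=\{X\ge1\}$ contains the **initiators**. For these, $k(\sigma)$ is the first round of cooperation against $S_0$.
- An initiator with $X=1$ is a **Convincer**. It makes a single invitation to an opponent who keeps defecting.

The symbol $\mathbb E$ refers to a uniformly random strategy, whose actions at different histories are independent fair coins. Against any fixed opponent, such a strategy plays a sequence of independent fair coins. Hence

$$\mathbb E_{\sigma'}u(\sigma,\sigma')=\frac{\beta N}{2}-cY(\sigma),\qquad Y(\sigma)=\sum_h2^{-|h|}\sigma(h). \tag{2}$$

Here $Y(\sigma)$ is the expected number of rounds in which $\sigma$ cooperates against random play.

## 3. Dynamic Behaviour and Stability Analysis

We first describe the mechanism informally. We then state the stability result and follow the population in the unstable case.

### 3.1 The Value of Responding to Out-of-Equilibrium Play

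Among defectors, an initiator loses $PX$ per game, so its share settles near $\epsilon/(nPX)$. Surviving mutants therefore cooperate slightly less against $S_0$ than newly produced ones do. In a long game, the difference is half a round of cooperation.

This selection affects only the histories that $S_0$ generates. A player who cooperates once moves the mutant to histories on which it has not been selected, and recovers the missing half round. The gain is $\beta/2$ and the cost is $c$. A single response to an invitation is thus worth $\gamma=1/2-P$, although mutation has no bias towards reciprocity.

### 3.2 Existence of a Stable Fixed Point

**Theorem 1.** *Let $P\ne1/2$. There are positive constants $\eta,\epsilon_0,N_0,K$, depending only on $T$ and $P$, such that the following holds for all $N\ge N_0$ and $0<\epsilon\le\epsilon_0$.*

*(a) If $P>1/2$, there is an asymptotically stable fixed point that attracts every population with $x_0\ge1-\eta/N$. At this point, initiators have total share at most $K\epsilon/N$ and Followers at most $K2^{-N}$.*

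*(b) If $P<1/2$, every solution has $x_0<1-\eta/N$ at arbitrarily late times.*

**Proof.** See Appendix A.

In case (a), the set $\mathcal D$ has $2^{2^N-1-N}$ members, all neutral against each other. Nevertheless the population does not spread over them, however small the mutation rate is.

### 3.3 The Emergence of Followers and Convincers

Let $P<1/2$. For $\lambda>0$ define

$$q(z)=\frac1{1+e^z},\qquad \varphi(\lambda)=\sum_{i\ge0}2^{-i}\log\frac{1+e^{-\lambda2^i}}2,\qquad \Lambda(\lambda)=\frac\gamma c\lambda+\varphi(\lambda).$$

Then $\Lambda'(\lambda)=\gamma/c-\sum_i q(\lambda2^i)$ increases from $-\infty$ to $\gamma/c$, and $\Lambda(0+)=0$. So $\Lambda$ has a unique positive zero $\lambda_*$, and $\Lambda'(\lambda_*)>0$. Put

$$Q=\sum_{i\ge0}q(\lambda_*2^i),\qquad p_f=\frac{\gamma-cQ}{\beta},\qquad p_c=\frac{P}{\beta(1+Q)},\qquad t^*=\frac{\lambda_*P}{4c}\,\frac{N2^N}{\epsilon}.$$

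The first successful Followers answer an early invitation once, and cooperate about $Q$ more times near the end of the game. Their share grows towards $p_f>0$. Invitations become profitable when it passes $p_c$.

We say that the population is in an **$\alpha$-outbreak** if Convincers have share at least $1-\alpha$, and each of the outcomes CC, CD, DC and DD has frequency within $\alpha$ of $1/4$. Frequencies are averaged over rounds and over pairs of players. In the original units, the payoff per round is then close to $(1+T+P)/4$, compared with $P$ under defection.

**Theorem 2.** *Let $P<1/2$ and $0<\alpha<1$. For every sufficiently small $\epsilon>0$, and all $N\ge N_0(T,P,\alpha,\epsilon)$, the solution with $x_0(0)=1$ has the following properties.*

*(a) Up to time $(1-\alpha)t^*$ we have $x_0\ge1-K\epsilon/N$, where $K$ depends only on $T$ and $P$.*

*(b) At some time before $(1+\alpha)t^*$, Followers have share at least $\min(p_f,p_c)-\alpha$.*

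*(c) If $p_c<p_f$, that is, if*

$$(\gamma-cQ)(1+Q)>P, \tag{3}$$

*then an $\alpha$-outbreak occurs before time $(1+\alpha)t^*$.*

**Proof.** See Appendices B and C.

**Proposition 1.** *Condition (3) holds for every $T\in(1,2)$ when $P\le1/6$. It also holds for the payoffs $P=0.2$, $T=1.33$ used in [4].*

**Proof.** See Appendix D.

### 3.4 Outbreaks Throughout the Unstable Region

When $P>1/2$, Theorem 1 shows that the population recovers from every perturbation of size at most $\eta/N$. Below the threshold, a much smaller perturbation can cause an outbreak.

**Theorem 3.** *Let $P<1/2$ and $0<\alpha<1$. For every sufficiently small $\epsilon>0$, and all $N\ge N_0(T,P,\alpha,\epsilon)$, there is a Follower with the following property. If it has initial share $\exp(-2^{N/2})$ and everybody else plays $S_0$, then an $\alpha$-outbreak occurs.*

**Proof.** See Appendices B and C.

## 4. Discussion and Conclusion

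The sequence described in [4], in which Followers prepare the way for Convincers, does not need a selected strategy set. In long games satisfying (3), uniform mutation produces it from pure defection. The driving force is different, however. In [4], Followers enter by drift. On the entire set they are positively selected, because one cooperative action draws out behaviour that selection has not removed from the mutants. When $P>1/2$ this response is too costly, and near defection the same mutants maintain backward induction even off the equilibrium path.

The results have limits. Theorem 1(a) is local, and $P=1/2$ is not treated. Theorems 2 and 3 fix the mutation rate before lengthening the game, whereas the numerical study in [4] lowers the mutation rate at fixed length. The proofs use an infinite population, and the waiting time is exponential in $N$. Cooperation during an outbreak is at the level of random play. We have not determined how long it lasts, whether it recurs, or whether pure defection leads to it when $P<1/2$ and (3) fails.

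## Appendix A. Stability of the backward induction strategy

The positive constants $K$ and $\kappa$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $T$ and $P$. The length $N$ is always large. Any two scores differ by at most $2N$. If $B_r$ is binomial with parameters $(r,1/2)$, Hoeffding's inequality gives

$$\mathbb E(j+B_r)^{-l}\le K(j+r)^{-l}\qquad(j\ge1,\ 1\le l\le4). \tag{4}$$

Put

$$d_\sigma=u_{S_0}-u_\sigma,\qquad z_\sigma=\frac{x_\sigma}{x_0},\qquad \iota=\frac{\epsilon}{nx_0},\qquad w_\sigma=\frac{nx_\sigma}{\epsilon}=\frac{z_\sigma}{\iota}.$$

Equation (1) becomes $\dot z_\sigma=-(d_\sigma+\iota)z_\sigma+\iota$, so

$$z_\sigma(t)=z_\sigma(t_0)e^{-\int_{t_0}^t(d_\sigma+\iota)}+\int_{t_0}^t\iota(s)\,e^{-\int_s^t(d_\sigma+\iota)}\,ds. \tag{5}$$

In particular, if $x_0\ge1/3$ and $d_\sigma\ge a>0$ on $[t_0,t]$, then $w_\sigma(t)\le3w_\sigma(t_0)+3/a$.

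**Lemma 1.** *Let $\eta$ be small and $\epsilon\le\eta$. If $x_0\ge1-\eta/N$ on $[0,t]$, then every initiator has $d_\sigma=PX+O(\eta)$ and*

$$w_\sigma(t)=\frac1{PX}+O\Big(\frac{\eta}{X^2}\Big)+O\Big(\big(w_\sigma(0)+X^{-1}\big)e^{-Pt/2}\Big).$$

**Proof.** Games against $S_0$ contribute $x_0PX$ to $d_\sigma$, and all other games contribute $O(\eta)$. Insert this in (5), using $\iota(s)/\iota(t)=1+O(\eta/N)$ and $X\le N$. ∎

For $\rho\in\mathcal D$, only games against initiators matter:

$$d_\rho=\epsilon\,\mathbb E\big[w_\sigma\big(u(S_0,\sigma)-u(\rho,\sigma)\big);\ \sigma\in\mathcal I\big]. \tag{6}$$

As in [4], let $DC_2$ be the Follower that cooperates only in round 2, and only if the opponent cooperated in round 1.

**Lemma 2.** *Suppose that $w_\sigma=1/(PX)+O(\eta/X^2)$ on $\mathcal I$, with $\eta$ small. If $P>1/2$, then $d_\rho\ge\kappa\epsilon Y(\rho)/N$ for every Follower $\rho$. If $P<1/2$, then $d_{DC_2}\le-\kappa\epsilon/N$.*

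**Proof.** Opponents against whom $\rho$ never cooperates contribute nothing to (6). Partition the others by the history $h$ at which $\rho$ first cooperates, and condition on $h$. This history contains $j\ge1$ cooperative actions, and $r=N-|h|$ rounds remain.

Let $a$ be the opponent's current action. Let $B$ and $B'$ count its cooperative actions in the following $r-1$ rounds against $S_0$ and against $\rho$, respectively. These three variables involve different histories and are independent. We have $X=j+a+B$ and

$$u(S_0,\sigma)-u(\rho,\sigma)=c_a+\beta(B-B')+(\text{cost of later cooperation by }\rho).$$

Weighting by $1/X$ lowers the mean of $X$ by $\Delta=j+r/2-1/\mathbb E X^{-1}$, which is nonnegative. Since $s\le((1+s)/2)^2$,

$$\mathbb EX^{-1}=\int_0^1s^{j-1}\Big(\frac{1+s}2\Big)^rds\le\frac2{r+2j-1}.$$

Thus $\Delta\le1/2$. For $j=1$ the integral equals $(2-2^{-r})/(r+1)$, so $\Delta\to1/2$ as $r\to\infty$.

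The reduction is shared equally by the $r$ rounds. Using $\beta+c_0-c_1=1$, the weighted mean of $c_a+\beta(B-B')$ is therefore

$$c-\beta\Delta+\Delta/r\ \ge\ P-\tfrac12 .$$

By (4), the error in $w$ changes the corresponding expectation by at most $K\eta r\,\mathbb EX^{-2}\le K\eta\,\mathbb EX^{-1}$.

If $P>1/2$, the first cooperative action thus contributes at least $\kappa/N$ to the conditional expectation in (6). So does each later one, since $w\ge\kappa/N$. Summing over $h$ proves the first claim. For $DC_2$ we have $j=1$, $r=N-1$ and no later cooperation. The weighted mean tends to $P-1/2$, which proves the second. ∎

**Proof of Theorem 1.** Choose $\eta$ small, and then $\epsilon_0$ small compared with $\eta$.

(b) Suppose that $x_0\ge1-\eta/N$ from some time on. By Lemmas 1 and 2, eventually $d_{DC_2}+\iota\le-\kappa\epsilon/N$. Then $z_{DC_2}$ is unbounded, a contradiction.

(a) A fraction $2^{-N}$ of all strategies lies in $\mathcal D$. Hoeffding's inequality, applied to the terms of $Y$ with $|h|\ge N/2$, gives $\Pr(Y<N/10\mid\mathcal D)\le\exp(-2^{N/2})$. Every Follower has $Y\ge2^{-N}$. Hence

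$$\mathbb E\big[(N/Y)^l;\ \text{Followers}\big]\le K2^{-N}\qquad(l=1,2). \tag{7}$$

Let $x_0(0)\ge1-\eta/N$. While the solution lies in $U=\{x_0\ge1-4\eta/N\}$, the last error term in Lemma 1 corresponds to a total share of at most $K\eta e^{-Pt/2}/N$. Lemma 2 then gives

$$d_\rho\ge\kappa\epsilon Y(\rho)/N-K\eta e^{-Pt/2}$$

for Followers, while $d_\sigma\ge PX/2$ for initiators. By (5) and (7),

$$\sum_{\sigma\ne S_0}z_\sigma\le e^{K\eta}\frac{\eta}{N-\eta}+K\Big(\frac\epsilon N+2^{-N}\Big)<\frac{3\eta}N .$$

So the solution never leaves $U$.

Now consider a solution lying in $U$ for all $t\in\mathbb R$. The transient terms vanish, and $d_\sigma\ge a_\sigma$, where $a_\sigma=PX/2$ for initiators and $a_\sigma=\kappa\epsilon Y/N$ for Followers. Letting $t_0\to-\infty$ in (5) gives $z_\sigma\le K\epsilon/(na_\sigma)$. This yields the two bounds on shares in the theorem.

Take two such solutions, and let $\omega=\sup_t\|x-x'\|_1$. Formula (5) gives

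$$|z_\sigma-z'_\sigma|\le\frac{K\epsilon}{na_\sigma}\Big(\omega+\frac{\sup_t|d_\sigma-d'_\sigma|}{a_\sigma}\Big).$$

For initiators, $|d_\sigma-d'_\sigma|\le2N\omega$. So the sums over $\mathcal I$ of $|z_\sigma-z'_\sigma|$ and of $|x_\sigma-x'_\sigma|$ are at most $K\epsilon\omega/N$. By (6), Followers then have $|d_\rho-d'_\rho|\le K\epsilon\omega$. By (7), their differences sum to at most $K2^{-N}\omega$. Thus $\omega\le K(\epsilon/N+2^{-N})\omega$, and $\omega=0$.

The closure of the forward orbit of $\{x_0\ge1-\eta/N\}$ is a compact, forward invariant subset of $U$. Its images under the flow decrease to a nonempty set consisting of solutions that lie in $U$ for all time. By uniqueness, applied also to time shifts, this set is a single fixed point. The point attracts its neighbourhood $\{x_0\ge1-\eta/N\}$ uniformly, so it is asymptotically stable. ∎

## Appendix B. The period of defection

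From now on $P<1/2$. We may assume that $\alpha$ is small. We choose $\delta$ small compared with $\alpha^2$, then $\epsilon$ small compared with $\delta^2$, and let $N\to\infty$. Terms $o(\cdot)$ may depend on these parameters, but are uniform in strategies and in the times considered.

The initial conditions of Theorems 2 and 3 are called the *pure* and the *seeded* case. We write $x(\mathcal A)$ for the share of a set $\mathcal A$. Let $p$ be the proportion of Followers within $\mathcal D$, so that $p/(1-p)$ is the sum of $z_\rho$ over Followers. Let $t_1$ be the first time at which $p=N^{-5}$, or $4^N$ if that is earlier.

### B.1 The initiators

**Lemma 3.** *For $t\le t_1$ we have $1-x_0\le K\epsilon/N$, and $w_\sigma\le K/X$ on $\mathcal I$. For $N\le t\le t_1$ and $\sigma\in\mathcal I$,*

$$x_\sigma=\frac mn\,W\Big(1+O\Big(\frac{\epsilon\xi}{NX}\Big)\Big),\qquad W=\frac{N}{2(X+\chi)} .$$

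*Here $m\sim2\epsilon/(PN)$ and $\chi\in(0,1)$ do not depend on $\sigma$ or $t$. The function $\xi(\sigma)$ does not depend on $t$, and satisfies $1\le\xi\le KN$ and $\mathbb E[\xi^2\mid k(\sigma)=k]\le K$ for every $k$.*

**Proof.** While Lemma 1 applies, it gives $w\le K/X$, and hence $1-x_0\le K\epsilon/N$. By continuity it applies up to $t_1$, with $\eta=K\epsilon$. For $t\ge N/2$ it gives

$$x(\mathcal I)=\frac{2\epsilon}{PN}+O\Big(\frac{\epsilon}{N^2}\Big),\qquad \mathbb E\Big(w1_{\mathcal I}-\frac2{PN}\Big)^2\le KN^{-3}.$$

For a random $\sigma'$, the difference $u(S_0,\sigma')-u(\sigma,\sigma')$ has mean $cY(\sigma)$, by (2). Denote its standard deviation by $\mathrm{sd}(\sigma)$, and put

$$\xi=1+|Y-N/2|+\mathrm{sd}(\sigma)/\sqrt N .$$

The Cauchy–Schwarz inequality gives

$$d_\sigma=x_0PX+x(\mathcal I)\,cY+O(\epsilon\xi/N)=P'(X+\chi)+O(\epsilon\xi/N),$$

where $P'=P-2\epsilon/N$ and $\chi=\epsilon c/(PP')$. Formula (5), started at time $N/2$, proves the expansion with $m=2\epsilon/(P'N)$.

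For the moment bound, $Y$ has mean $N/2$ and variance at most $1/2$. Conditioning on $k(\sigma)$ affects only actions at histories without cooperation, and these contribute at most $2$ to $Y$. Two random strategies play independent fair coins against each other. The conditioning alters this only until the opponent first cooperates, which takes a geometric number of rounds. Hence $\mathbb E[\mathrm{sd}^2\mid k]\le KN$. ∎

### B.2 Followers of a given age

For weights $\nu$ on $\mathcal I$ and $\rho\in\mathcal D$, put

$$U_\nu(\rho)=\sum_{\sigma\in\mathcal I}\nu_\sigma\big(u(\rho,\sigma)-u(S_0,\sigma)\big),\qquad Z(\nu)=\mathbb E\big[e^{U_\nu}\mid\mathcal D\big].$$

Let $\pi_\nu$ be the distribution on $\mathcal D$ proportional to $e^{U_\nu}$. Consider the mutants born in $\mathcal D$ at time $s$. By (5), their descendants at time $t$ have distribution $\pi_\nu$, where $\nu_\sigma=\int_s^tx_\sigma$ is their *exposure*. Their contribution to $p/(1-p)$ is

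$$\frac{\epsilon}{x_0(s)}\,e^{-\int_s^t\iota}\,\big(2^{-N}Z(\nu)-1/n\big)\,ds. \tag{8}$$

The factor $e^{-\int\iota}$ is $1+o(1)$ at all times considered.

We say that $\nu$ has *age* $\lambda$ if

$$\nu_\sigma=\nu^0_\sigma\Big(1+O\Big(\frac{\epsilon\xi}{NX}\Big)\Big)+\nu'_\sigma,\qquad \nu^0_\sigma=\frac{\lambda2^{N-1}}{cn}W,\qquad \sum_\sigma|\nu'_\sigma|=o(1).$$

By Lemma 3, the exposure over $[s,t]\subset[N,t_1]$ has age $(1+o(1))\lambda_*(t-s)/t^*$, with $\nu'=0$. Put $\ell=\lceil\log_2N\rceil$.

**Lemma 4.** *Let $\nu$ have age $\lambda\in[\lambda_*/2,2\lambda_*]$, and draw $\rho$ from $\pi_\nu$.*

*(i) Suppose that $\rho$ first cooperates in round $N-r$, and that the opponent has cooperated $j$ times up to and including that round. For $0\le i<r$, given the earlier play, $\rho$ cooperates in round $N-i$ with probability*

$$q\Big(\lambda2^i\,\overline W\Big(1+O\Big(\frac{\epsilon(i+1)}{j+r}\Big)+o(1)\Big)\Big),\qquad \overline W=\mathbb E\frac{N}{2(j+\chi+B_r)}\ge\frac{N}{2j+r+2}.$$

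*(ii) If the opponent first cooperates in round $k\le N/2$, then $\rho$ cooperates in round $k+1$ with probability at least $1-e^{-N}$.*

*(iii) $\log Z(\nu)=2^{N-1}(\Lambda(\lambda)+o(1))$.*

**Proof.** (i) Let $h$ be the current history. The earlier actions of $\rho$ determine the set of opponents that produce $h$. This set has $\nu^0$-weight $\lambda2^i\overline W/c$. The actions of $\rho$ at $h$ and its extensions enter $U_\nu$ only through the last $i+1$ rounds against these opponents.

Since $\rho$ has already cooperated, the remaining actions of these opponents are fair coins independent of $X$. Under $\nu^0$, cooperation at $h$ therefore lowers $U$ by exactly $\lambda2^i\overline W$, whatever $\rho$ does later. This gives the formula without error terms.

Replacing $\nu^0$ by $\nu$ changes the log-odds by at most $K(i+1)$ times the $|\nu-\nu^0|$-weight of the set. By (4) and $\xi\le KN$, that weight is at most $K\epsilon2^i\overline W/(j+r)+o(1)$. The lower bound on $\overline W$ is Jensen's inequality. It implies $\overline W\ge1/3$.

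(ii) Opponents with different values of $k$ generate disjoint sets of histories after their invitations. Thus $Z=\prod_kZ_k$, and each $k$ can be treated separately. We first use $\nu^0$.

Put $r=N-k$, and let $a_1,\dots,a_r$ be the opponent's actions against $S_0$ after round $k$. Define

$$W_l=\mathbb E[W\mid a_1,\dots,a_l],\qquad g_l=\mathbb E\big[W(\tfrac12-a_l)\mid a_1,\dots,a_{l-1}\big].$$

Outside an event of probability $\exp(-\kappa N^{1/3})$, all partial sums of the $a_l$ are within $N^{2/3}$ of their means. The exceptional event is negligible below, since $W\le N$. On its complement, uniformly in $l$,

$$W_l=(1+o(1))\frac Nr,\qquad g_l=(1+o(1))\frac N{2r^2},\qquad |W_l-W_{l-1}|=2g_l. \tag{9}$$

Let $k+J$ be the round in which $\rho$ first cooperates, with $J=\infty$ if this has not happened by round $N-2\ell$. The event $\{J=l\}$ depends only on $a_1,\dots,a_{l-1}$. Put $\bar J=\min(J,r-2\ell)$.

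Condition a uniformly random $\rho$ on the entire rule $J$. Its actions after round $k+\bar J$ remain independent fair coins. Averaging over them as in (i) shows that the conditional value of $Z_k$ is $\exp(2^{N-1-k}G(J))$, where

$$G(J)=\frac\lambda c\,\mathbb E\Big[W\Big(\beta\sum_{l>J}(\tfrac12-a_l)-c_{a_J}\Big);\,J<\infty\Big]+\mathbb E\varphi(\lambda W_{\bar J})+o(1)\Pr(J=\infty)+O(N^{-2}).$$

Here the $2^{N-1-i}$ histories of round $N-i$ produce the $i$th term of $\varphi$. Completing that series costs $O(2^{-2\ell})$. On paths with $J=\infty$, we have replaced $W$ by $W_{\bar J}$ in the last $2\ell$ rounds, at a cost of $O(\ell^2/N)$.

Either $J\equiv1$, or $J\ge2$ on every path. In the second case put $L=\mathbb E\bar J-1\ge1$, so that $\Pr(J=\infty)\le(1+o(1))L/r$. We compare with $J\equiv1$, using (9).

- The expected term containing $\beta$ falls by $\beta\sum_{l\ge2}\mathbb E[g_l;J\ge l]\ge(\beta/2-o(1))NL/r^2$.
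- The expected cost falls by $(c+o(1))(N/r)\Pr(J=\infty)+o(1/N)\le(c+o(1))NL/r^2$.
- The term containing $\varphi$ rises by at most $K\mathbb E(W_{\bar J}-W_1)^2\le KL/N^2$. This uses that $W_l\ge1/3$ is a martingale and that $\varphi''$ is bounded away from the origin.

Since $\beta/2-c=\gamma>0$, we obtain $G(J)\le G(1)-\kappa/N$.

Passing from $\nu^0$ to $\nu$ changes this part of $U$ by at most

$$K\epsilon\,2^{N-k}\,\mathbb E[W\xi/X\mid k]+o(N)\le K\epsilon\,2^{N-k}/N,$$

by (4) and the moment bound on $\xi$. For small $\epsilon$, the odds in favour of $J\equiv1$ are therefore at least $\exp(\kappa2^{N-k}/N)$.

(iii) By (9), $G(1)=\Lambda(\lambda N/r)+o(1)$. So $\log Z_k=2^{N-1-k}(\Lambda(\lambda N/r)+o(1))$ for $k\le N/2$. For larger $k$, the bound $|\log Z_k|\le KN^22^{N-k}$ suffices. Now sum over $k$. ∎

### B.3 The advantage of the Followers

We define a reference strategy $F$, which may randomise. It defects until the opponent first cooperates, say in round $k$. It cooperates in round $k+1$. In each later round $N-i$ it cooperates independently with probability $f_{k,i}$.

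*Pure case.* Put $f_{k,i}=q(\lambda_*2^iN/(N-k))$, $k_0=1$ and $M=\bar M=1+Q$.

*Seeded case.* Fix an integer $M\ge2$ with $M>2P/\gamma$, and then $k_0$ with $cM2^{-k_0}<\gamma/2$. Put $f_{k,i}=1$ if $k=k_0$ and $i<M-1$, and $f_{k,i}=0$ otherwise. Put $\bar M=1+(M-1)2^{-k_0}$. This deterministic $F$ is the Follower of Theorem 3.

In both cases $f_{k,i}\le K\exp(-\kappa2^i)$. On average, $F$ cooperates at most $M$ times against any opponent, $M+o(1)$ times if $k=k_0$, and $\bar M+o(1)$ times against random play. Put

$$p_f=\frac12-\frac{c\bar M}\beta,\qquad p_c=\frac P{\beta M}.$$

In the pure case these agree with Section 3.3. In the seeded case $p_c<\gamma/(2\beta)<p_f$.

Let $X'(\sigma)$ count the cooperative actions of $\sigma$ against the version of $F$ with all $f_{k,i}=0$. Since $\sum_i(i+1)f_{k,i}\le K$,

$$u(\sigma,F)=-PX'+O(1),\qquad u(F,\sigma)=\beta X'+O(1). \tag{10}$$

Call an initiator *typical* if $k\le N/2$ and both $X$ and $X'$ are within $N^{2/3}$ of $N/2$. All but a fraction $\exp(-\kappa N^{1/3})$ of strategies are typical.

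**Lemma 5.** *Suppose that $1/w_\sigma=P[(1-p)X+pX']+O(\log^2N)$ for typical initiators, and that the other initiators have total share $O(N^{-3})$. Then*

$$u_F-u_{S_0}=\frac{2\epsilon\beta}{PN}\big(p_f-p+o(1)\big).$$

**Proof.** Put $\Xi=(1-p)X+pX'-N/2$. For typical $\sigma$,

$$w_\sigma=\frac2{PN}\Big(1-\frac{2\Xi}N+O\Big(\frac{\Xi^2}{N^2}+\frac{\log^2N}N\Big)\Big).$$

The difference $A=u(F,\sigma)-u(S_0,\sigma)$ equals $\beta(X'-X)+O(1)$. By (2), its mean is $-c\bar M+o(1)$.

The binomial variables $X$ and $X'$ share their first $k+1$ summands and have independent summands afterwards. Their covariance is therefore $O(1)$, and $\mathbb E[\Xi(X'-X)]=(2p-1)N/4+O(1)$. Hence

$$\mathbb E[wA;\ \text{typical}]=\frac2{PN}\Big(-c\bar M+\beta\big(\tfrac12-p\big)+o(1)\Big).$$

The remaining initiators contribute $O(N^{-2})$ to (6). ∎

### B.4 The waiting time

Call an initiator *sparse* if $X\le N/4$, and let $y$ be the share of sparse initiators. They form a fraction at most $e^{-\kappa N}$ of all strategies.

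For $\rho\in\mathcal D$, the difference $u(\rho,\sigma)-u(S_0,\sigma)$ is at most $\beta$ times a difference of two binomial $(N,1/2)$ variables. So, whenever $w_\sigma\le K/N$ for $X>N/4$,

$$-d_\rho\le KN^{-1/2}+2Ny\qquad(\rho\in\mathcal D). \tag{11}$$

**Lemma 6.** *In the pure case $t_1\sim t^*$. At that time, apart from a contribution $2^{-N+o(N)}$ to $p/(1-p)$, the Followers descend from mutants born before time $o(t^*)$. In the seeded case $t_1=o(t^*)$, and with the same exception they descend from the seed.*

**Proof.** Fix $\zeta\in(0,1/2)$, and let $N\le s\le t\le t_1$ with $t-s\le(1-\zeta)t^*$. The exposure over $[s,t]$ can be written as $\vartheta\nu$, where $\vartheta\le1$ and $\nu$ has age $(1-\zeta/2)\lambda_*$. Jensen's inequality and Lemma 4(iii) give

$$Z(\vartheta\nu)\le Z(\nu)^\vartheta\le\exp\big(-\kappa_\zeta\,\epsilon(t-s)/N\big)$$

for some $\kappa_\zeta>0$. By (11), exposure before time $N$ adds a factor of at most $e^{K\sqrt N}$. Integrating (8), all mutants born within the last $(1-\zeta)t^*$ time units contribute at most $2^{-N+o(N)}$.

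In the pure case this shows that $t_1>(1-\zeta)t^*$. If $t_1\ge(1+\zeta)t^*$, then at time $(1+\zeta)t^*$ the mutants born during $[N,N+1]$ would contribute more than $1$, by Lemma 4(iii). This is impossible. Let $\zeta$ tend to zero sufficiently slowly.

In the seeded case, Lemmas 3 and 5 give $d_F\le-\kappa\epsilon/N$ on $[N,t_1]$. Before time $N$ we have $|d_F|\le K$. So $t_1\le KN2^{N/2}/\epsilon=o(t^*)$, and the first estimate covers all mutants. ∎

## Appendix C. The outbreak

Lemmas 3 and 6 prove Theorem 2(a). We prove the rest of Theorem 2 and Theorem 3 together.

**Step 1. Estimates after $t_1$.** Let $t_3$ be the first time after $t_1$ at which one of the inequalities

$$y<P/100,\qquad N^{-6}<p<\tfrac12,\qquad \int_{t_1}^ty<N^{-1/2},\qquad t<t_1+N\log^2N \tag{12}$$

fails. Let $F_t$ be a Follower drawn from the population at time $t$. We claim that the following hold on $[t_1,t_3]$.

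1. We have $w_\sigma\le K/N$ for $X>N/4$, and $x_0\ge1/3$.
2. Against any opponent, $F_t$ cooperates at most $K$ times on average. The bound is $M+o(1)$ if $k(\sigma)\le\alpha N$. It is $M-\kappa\alpha$ if $k(\sigma)>\alpha N$ and $X(\sigma)\le\sqrt N$.
3. If $k(\sigma)\le N/2$, replacing $F_t$ by $F$ changes the expected scores of both players by $o(1)$.

Suppose that claim 1 holds up to time $t$ with its constant $K$ doubled. By (11) and (12), the exceptional Followers of Lemma 6, together with those born after $t_1$, still contribute only $2^{-N+o(N)}$. This is negligible compared with $p$, which proves claims 2 and 3 in the seeded case.

In the pure case, the remaining Followers have exposures of age $\lambda_*+o(1)$. Indeed, exposure to sparse initiators after $t_1$ can be put into $\nu'$. All other exposure outside $[N,t_1]$ is at most $N^2/n$ per strategy, and is absorbed by the relative error.

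For $k\le N/2$, use Lemma 4(i) and (ii) to couple $F_t$ with $F$, round by round. A first disagreement in round $N-i$ changes a score by at most $2(i+1)$. Its probability is $o(1)$ for fixed $i$, and at most $K\exp(-\kappa2^i)$ after the first response. This proves claim 3 and the bound $M+o(1)$.

The other bounds in claim 2 follow from Lemma 4(i). We always have $\overline W\ge1/3$. If $k>\alpha N$ and $X\le\sqrt N$, then $j\le\sqrt N$ and $r\le(1-\alpha)N$, so the argument of $q$ is at least $(1+\alpha/2)\lambda_*2^i$.

Finally, (12) gives $x_0>1/3$, and claim 2 gives

$$d_\sigma\ge PN/12-K-2Nx(\mathcal I)\ge PN/24\qquad(X>N/4).$$

By (5), claim 1 holds with the undoubled constant. All three claims follow by continuity.

As a consequence, every initiator satisfies

$$d_\sigma=x(\mathcal D)\big[(1-p)PX-p\,u(\sigma,F_t)\big]+O(\epsilon+Ny). \tag{13}$$

Also $w_\sigma\ge\kappa/N$, by (5) and $d_\sigma\le2N$.

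**Step 2. The Followers spread.** Let $t_2$ be the first time in $[t_1,t_3]$ at which $y=N^{-3}$ or $p=\min(p_f-\delta,\,p_c+\delta)$. If there is none, let $t_2=t_3$.

Up to $t_2$ we have $x(\mathcal I)=O(\epsilon/N)$, so $|\dot p|$ and $|\dot x_0|$ are bounded. For typical $\sigma$, equations (10) and (13) give $d_\sigma=P[(1-p)X+pX']+O(1)$. This also holds before $t_1$, by Lemma 1. Apply (5) over the last $\log^2N/N$ time units, during which $d_\sigma$ varies by $O(\log^2N)$. This verifies the hypothesis of Lemma 5. The influx into $\mathcal D$ is exponentially small, so

$$\frac{d}{dt}\log\frac p{1-p}=\frac{2\epsilon\beta}{PN}\big(p_f-p+o(1)\big)\qquad(t_1\le t\le t_2). \tag{14}$$

Thus $p$ increases, $t_2-t_1=o(N\log^2N)$, and $t_2<t_3$.

If $F_t$ cooperates $M_\sigma$ times on average against an initiator $\sigma$, then $u(\sigma,F_t)\le\beta M_\sigma-P$. For $X\le\sqrt N$ and $t\le t_2$, equation (13) therefore gives

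$$d_\sigma\ge\tfrac12P(X-1)+\beta M(p_c-p)+\beta p(M-M_\sigma)-K\epsilon. \tag{15}$$

For $X>\sqrt N$ it gives $d_\sigma\ge\kappa\sqrt N$. As long as $p\le p_c-\delta$, all initiators thus have $d_\sigma\ge\kappa\delta$ and $w_\sigma\le K/\delta$, and $y$ is exponentially small. So $p$ reaches $\min(p_f,p_c)-\delta$. This proves Theorem 2(b).

**Step 3. Convincers appear with a positive growth rate.** Assume from now on that $p_c<p_f$, and take $\delta$ small compared with $p_c$ and $p_f-p_c$. Let $t'$ be the time at which $p=p_c-\delta$. By (14),

$$\kappa\epsilon/N\le\dot p\le K\epsilon/N\quad\text{on }[t',t_2],\qquad t_2-t'\le K\delta N/\epsilon. \tag{16}$$

Let $\mathcal V$ be the set of Convincers with $k\le\alpha N$. By (15) and claim 2, initiators outside $\mathcal V$ have $d_\sigma\ge\kappa\delta$ up to $t_2$.

Let $H_k$ consist of the histories without cooperation, together with those that agree with $\mathrm D^k\mathrm{CDD}\cdots$ in all positions up to $N-\ell$. Then $|H_k|\le4N$. Against an opponent with $k(\sigma)=k\le N/2$, the strategy $F$ generates a history outside $H_k$ with probability $o(1/N)$.

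Consider the strategies that cooperate at $\mathrm D^{k_0-1}$ and defect on the rest of $H_{k_0}$. They form a fraction at least $2^{-4N}$ of all strategies, and they satisfy $d_\sigma\le\beta M(p_c-p)+K\epsilon$. If $p$ reached $p_c+\delta$ by time $t_2$, then by (16) they would have grown by a factor $\exp(\kappa\delta^2N/\epsilon)$ since $p$ passed $p_c+\delta/2$. As $w\ge\kappa/N$ and $\epsilon$ is small compared with $\delta^2$, their share would exceed $1$. Therefore $y(t_2)=N^{-3}$.

Let $\mathcal V^+$ contain those $\sigma\in\mathcal V$ for which $-d_\sigma\ge\kappa_1\epsilon/\delta$ at some time in $[t',t_2]$. By (16), we can choose $\kappa_1$, depending only on $T$ and $P$, so that $\kappa_1(\epsilon/\delta)(t_2-t')\le N/2$. The set $\mathcal V$ is a fraction at most $N2^{-N}$ of all strategies. Hence sparse initiators outside $\mathcal V^+$ have share at most $e^{-\kappa N}$ at time $t_2$.

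This bound, with a smaller $\kappa$, persists until $t_4=\min(t_3,\,t_2+N^{1/4})$. Indeed, $-d_\sigma\le K(1+Ny)$, so growth on $[t_2,t_4]$ is at most $e^{K\sqrt N}$.

For small $\delta$, equation (13) shows that each $\sigma\in\mathcal V^+$ satisfies

$$p\,u(\sigma,F)-(1-p)P\ge\kappa\epsilon/\delta \tag{17}$$

at some time in $[t',t_2]$. In particular $u(\sigma,F)>0$. Each cooperative action costs at least $\min(c_0,c_1)$. By claims 2 and 3, the expected number of cooperative actions in a game between $\sigma$ and $F_t$ is therefore bounded.

Consequently $|u(F_t,\sigma)-u(S_0,\sigma)|\le K$ on $\mathcal V^+$. For a uniformly random $\sigma$, the mean of this quantity is $O(\sqrt N)$. On $[t_2,t_4]$ it follows that

$$\Big|\frac d{dt}\log\frac p{1-p}\Big|\le K(y+N^{-1/2}),$$

and so $p=p(t_2)+o(1)$. The left side of (17) increases with $p$. Thus (17) holds throughout $[t_2,t_4]$, with a smaller $\kappa$.

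**Step 4. The Convincers cooperate with each other.** Let $\sigma,\sigma'\in\mathcal V$ have the same $k$ and agree on $H_k$. By (13) and claim 3, $|d_\sigma-d_{\sigma'}|\le K(\epsilon+Ny)$. At time $t'$, both have $\kappa/N\le w\le K/\delta$. Equations (5), (12) and (16) give

$$x_\sigma\le e^{K\delta N}x_{\sigma'}\qquad\text{on }[t_2,t_4].$$

The distribution of the population within $\mathcal V$ is therefore at most $e^{K\delta N}$ times the distribution obtained by replacing all actions outside $H_k$ with fair coins.

Draw two players from the latter distribution, with invitation rounds $k\le k'$. The first player cooperates in round $k$. This takes the second player outside $H_{k'}$, so it plays fair coins from then on. Once it has cooperated twice before round $N-\ell$, the first player is outside $H_k$ and does the same. This happens by round $2\alpha N$, except with probability $e^{-\kappa\alpha N}$.

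Call a game *balanced* if each of the four outcomes has frequency within $3\alpha$ of $1/4$. By Hoeffding's inequality, the game just described is balanced except with probability $e^{-\kappa\alpha^2N}$. Since $\delta$ is small compared with $\alpha^2$, a game between two actual members of $\mathcal V$ is balanced with probability $1-o(1)$. For small $\alpha$, both players in a balanced game score at least $\theta N$, where $\theta=(\beta-c)/4>0$.

**Step 5. The Convincers take over.** Put $v=x(\mathcal V)/x_0$. While $v\ge N^{-4}$, the sparse initiators outside $\mathcal V^+$ are negligible. We average $-d_\sigma$ over the population in $\mathcal V$. Games against $\mathcal D$ are covered by (17), and games within $\mathcal V$ by Step 4. Initiators that are not sparse contribute $O(\epsilon)$. For small $\delta$ we obtain, on $[t_2,t_4]$,

$$\dot v/v\ge\kappa\epsilon/\delta-K\epsilon+\kappa Nv\ge\epsilon+\kappa Nv .$$

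So $v$ increases, and since $v\le3$,

$$t_4-t_2\le\frac{K\log N}{\epsilon},\qquad \int_{t_2}^{t_4}v\,dt\le\int_0^3\frac{dv}{\epsilon+\kappa Nv}=o(N^{-1/2}).$$

Hence $t_4=t_3$, and the only inequality in (12) that can fail there is the first. Thus $x(\mathcal V)=P/100+o(1)$ at time $t_3$.

At that time, a random pair of players has the following property with probability $1-o(1)$. Either both belong to $\mathcal V$ and their game is balanced, or they do not both belong to $\mathcal V$ and their scores are at most $\sqrt N$ in absolute value. For a Follower meeting $\mathcal V^+$, this follows from Step 3 and Markov's inequality.

For any fixed $L$, the property persists for a further time $L/N$, because (1) gives

$$x_\sigma(t)\le e^{2L}\Big(x_\sigma(t_3)+\frac{\epsilon L}{nN}\Big).$$

Summing (1) over $\mathcal V$, we find on this interval

$$\frac d{dt}x(\mathcal V)\ge N\Big(\theta\,x(\mathcal V)^2\big(1-x(\mathcal V)\big)-o(1)\Big).$$

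For $L$ large enough, $x(\mathcal V)$ reaches $1-\alpha$. The population is then in a $6\alpha$-outbreak, at a time no later than $t_1+2N\log^2N$. Replacing $\alpha$ by $\alpha/6$ proves Theorem 2(c) and Theorem 3. ∎

## Appendix D. The payoff condition

Let $\bar q(z)$ be the mean of $q$ over $[0,z]$. Then $z\bar q(z)=-\log((1+e^{-z})/2)$, so $\Lambda(\lambda_*)=0$ says that $\gamma/c=\sum_i\bar q(\lambda_*2^i)$.

Since $q$ is decreasing, $\bar q(z)-q(z)\ge\bar q(z/2)-\bar q(z)$. Summing this over $z=\lambda_*2^i$ gives

$$A:=\frac\gamma c-Q\ge\bar q(\lambda_*/2)>q(\lambda_*).$$

Also $Q\le1/(e^{\lambda_*}-1)$, so $q(\lambda_*)\ge Q/(1+2Q)$. Therefore $2A(1+Q)>A+Q=\gamma/c$, that is,

$$(\gamma-cQ)(1+Q)>\gamma/2 .$$

The right side is at least $P$ when $P\le1/6$.

For $P=0.2$ and $T=1.33$ we have $\gamma=0.3$ and $c=0.265$. Evaluating the series gives $\Lambda(0.8)<-0.007$ and $\Lambda(0.85)>0.02$. So $0.8<\lambda_*<0.85$, which implies $0.48<Q<0.52$. The left side of (3) then exceeds $(0.3-0.265\cdot0.52)\cdot1.48>0.24>P$. This proves Proposition 1. ∎
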